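\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Problem}{Problem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Sharp Convergence Threshold for Event-Based Distributed Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the event based distributed Q-learning system (\emph{EBd-Q}) of Jarne Ornia and Mazo. In this system an actor transmits a sample only if its temporal difference error reaches both a tolerance $\epsilon$ and $\rho$ times a running average of past errors. On Markov Decision Processes (MDPs) with random transitions, convergence was known only under a conjectured stationarity hypothesis on the transmitted samples. We remove this hypothesis and show that convergence has a sharp threshold at $\rho_c=(1-\gamma)/(1+\gamma)$, where $\gamma$ is the discount factor. For $\rho<\rho_c$, with decreasing learning rates and exploration policies that eventually settle, the system converges almost surely on every MDP, and we bound the error of the limit explicitly. For every $\rho\in(\rho_c,1)$ we construct an MDP with a single action on which the iterates oscillate forever with probability arbitrarily close to one. In particular, the conjecture is false.
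\end{abstract}

\section{Introduction}
Q-learning computes the optimal value function of an unknown MDP from sampled transitions, and converges under mild conditions \cite{watkins,tsitsiklis}. A common way to speed it up is to let many actors explore in parallel and feed one central learner \cite{nair}. The network then has to carry every sample, including those that barely change the estimate.

Event-triggered control \cite{tabuada} suggests transmitting only when a locally measured error is large. Jarne Ornia and Mazo \cite{source} applied this idea to the temporal difference (TD) error. For deterministic MDPs their system ends within $\epsilon/(1-\gamma)$ of the optimal function $Q^*$ \cite[Theorem 1]{source}. With random transitions, selecting samples by their outcome distorts the transition probabilities seen by the learner. Their general result \cite[Theorem 2]{source} gives convergence provided that this distortion follows a fixed distribution at all times \cite[Assumption 2]{source}. We call this the \emph{stationarity hypothesis}. They conjecture that it always holds, and their error bound depends on the unknown distorted probabilities.

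Later work has mostly obtained guarantees by changing what is transmitted. Agents may average local $Q$ tables periodically \cite{woo} or at triggering times \cite{er}, or exchange batched estimates of the Bellman operator \cite{salgia,maity}. Salgia and Chi \cite{salgia} determine the communication cost of a broad class of such methods up to logarithmic factors. These results do not cover the selection of individual samples by their outcome. That kind of selection appears in prioritized replay \cite{schaul}, where it can be viewed as a change of loss function \cite{fujimoto}.

The closest convergence theorems concern nonlinear functions of the TD error. Mihatsch and Neuneier \cite{mihatsch} and Shen et al.\ \cite{shen} treat functions whose slopes lie between two positive constants. Rowland et al.\ \cite{rowland} treat the discontinuous update of quantile TD learning and prove convergence to a set of fixed points. In these works the nonlinearity is fixed in advance. In \emph{EBd-Q} it has jumps and a flat part, and it moves in response to the iterates.

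\subsection{Main Contribution}
We keep the triggering rule of \cite{source} and determine when it guarantees convergence. Let
\begin{equation}\label{eq:rhoc}
\rho_c:=\frac{1-\gamma}{1+\gamma}.
\end{equation}
For $\rho<\rho_c$, Theorem~\ref{thm:conv} proves almost sure convergence to a single point, with no hypothesis on the MDP or on the distribution of the transmitted samples. Its conditions concern only the learning rates and the exploration. The error of the limit is at most
\[
\frac{1}{1-\gamma}\max\left\{\epsilon,\ \frac{\rho\,l^*}{1-\rho/\rho_c}\right\},
\]
where $l^*$ is the largest absolute TD error at $Q^*$. The first term cannot be improved, and the second is tight up to a factor of $8$ for $\rho\le\rho_c/2$.

For every $\rho\in(\rho_c,1)$, Theorem~\ref{thm:osc} shows that convergence can fail under the same conditions, whatever the other parameters and the number of actors. This disproves the conjecture of \cite{source}. The two values $\rho=\rho_c$ and $\rho=1$ remain undecided.

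\section{Preliminaries}
We write $\|\cdot\|$ for the sup-norm and $\mathbf 1\{\cdot\}$ for an indicator, and abbreviate almost surely as a.s.

\subsection{MDPs and Q-Learning}
An MDP consists of finite sets $\mathcal S$ and $\mathcal A$ of states and actions, transition probabilities $P(s'|x)$ and rewards $r(x)\in\mathbb R$, where $x=(s,a)$ ranges over $\mathcal X:=\mathcal S\times\mathcal A$. The discount factor is $\gamma\in(0,1)$. The TD error of a table $Q\in\mathbb R^{\mathcal X}$ on a sample $u=(x,s')$ is
\[
\Delta(Q,u):=r(x)+\gamma\max_{a'}Q(s',a')-Q(x).
\]
For any two tables,
\begin{equation}\label{eq:lip}
\big|\Delta(Q,u)-\Delta(Q',u)+Q(x)-Q'(x)\big|\le\gamma\|Q-Q'\|.
\end{equation}
In particular, $\Delta(\cdot,u)$ is $(1+\gamma)$-Lipschitz. The optimal table $Q^*$ is the unique solution of $\sum_{s'}P(s'|x)\Delta(Q^*,(x,s'))=0$ for all $x$. We measure the noise of the MDP by
\[
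l^*:=\max\{|\Delta(Q^*,(x,s'))|:\ P(s'|x)>0\},
\]
which is zero for deterministic transitions.

\subsection{Distributed Q-Learning}
There are $N$ actors, each following a trajectory of the MDP. At time $t$, actor $i$ is at the pair $x_i(t)$ and observes $u_i(t)=(x_i(t),s_i(t+1))$. Let $\mathcal F_t$ be the history up to and including the choice of the pairs $x_i(t)$ and of the learning rates $\alpha_t(x)\in[0,1]$. Given $\mathcal F_t$, the next states are independent, with laws $P(\cdot|x_i(t))$. All actors know the learner's current table $Q_t$.

\begin{Definition}[EBd-Q \cite{source}]\label{def:ebdq}
Fix $\beta\in(0,1)$, $\rho\in[0,1]$, $\epsilon\ge0$ and a table $Q_0$. Write $\Delta_i(t):=\Delta(Q_t,u_i(t))$. Starting from $L_i(0)=0$, actor $i$ computes
\[
L_i(t+1)=(1-\beta)L_i(t)+\beta|\Delta_i(t)|,\qquad \tau_i(t):=\max\{\rho L_i(t),\epsilon\},
\]
and transmits $u_i(t)$ if and only if $|\Delta_i(t)|\ge\tau_i(t)$. With $\psi(z,\tau):=z\,\mathbf 1\{|z|\ge\tau\}$, the learner sets
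\begin{equation}\label{eq:update}
Q_{t+1}(x)=Q_t(x)+\frac{\alpha_t(x)}{\bar N_t(x)}\sum_{i:\,x_i(t)=x}\psi\big(\Delta_i(t),\tau_i(t)\big).
\end{equation}
An empty sum leaves the entry unchanged. The normaliser $\bar N_t(s,a)$ is either always the number of actors in state $s$, as in \cite[Definition 2]{source}, or always $N$.
\end{Definition}

A withheld sample thus contributes zero. Remark~\ref{rem:norm} discusses dividing by the number of received samples instead. For $N=1$ all these conventions coincide.

Let $\omega_t(x):=|\{i:x_i(t)=x\}|/\bar N_t(x)\in[0,1]$, with $0/0=0$. Each update is a convex combination of the old entry and some Bellman targets, so $\|Q_t\|\le\max\{\|Q_0\|,\|r\|/(1-\gamma)\}$. Hence there is a deterministic constant $D$ such that
\begin{equation}\label{eq:D}
|\Delta_i(t)|\le D,\qquad |Q_{t+1}(x)-Q_t(x)|\le D\,\alpha_t(x)\omega_t(x).
\end{equation}
Our first assumption is the usual one for Q-learning \cite{watkins}.

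\begin{assumption}\label{as:A}
For every $x$, $\sum_t\alpha_t(x)\omega_t(x)=\infty$ and $\sum_t\alpha_t(x)^2\omega_t(x)<\infty$ a.s.
\end{assumption}

The distribution of $L_i(t)$ depends on how actor $i$ explores. When this signal remains active in the trigger, we also ask that the exploration settles.

\begin{assumption}\label{as:B}
For every $x$, the rates $\alpha_t(x)$ are nonincreasing in $t$ and $\sum_t\alpha_t(x)^2<\infty$ a.s. Given the past, the actors draw their actions independently from policies $\pi_{i,t}(\cdot|s_i(t))$. These policies may depend on the past, but they belong to a fixed finite set and a.s.\ change only finitely many times.
\end{assumption}

Fixed behaviour policies, possibly different for each actor, meet the condition on policies. Corollary~\ref{cor} treats policies that are greedy up to random exploration.

In the examples we use rates $\alpha_t$ that are deterministic, nonincreasing and independent of $x$. We call such rates \emph{$\nu$-small} if $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2\le\nu^2$. For instance, $\alpha_t=1/(t+t_0)$ is $\nu$-small for large $t_0$.

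\section{Problem Definition}
The trigger closes a feedback loop. The table determines the TD errors, the errors determine the thresholds, and the thresholds select the samples that move the table. The stationarity hypothesis assumes that the effect of this loop does not change over time. Our aim is to decide from the design parameters whether the loop is stable.

\begin{Problem}
Find the parameters $(\gamma,\beta,\rho,\epsilon,N)$ for which \emph{EBd-Q} converges a.s.\ on every MDP under Assumptions~\ref{as:A} and~\ref{as:B}, and bound the distance from its limit to $Q^*$.
\end{Problem}

\section{Convergence of Event-Based Q-Learning}
\subsection{Monotonicity of the Trigger}
The mean update is discontinuous and can vanish on whole regions, so the usual contraction argument does not apply. However, a change in the threshold can always be offset by a shift of the same size in the TD error.

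\begin{Lemma}\label{lem:mono}
If $\tau,\tau'\ge0$ and $z'-z\ge|\tau-\tau'|$, then $\psi(z,\tau)\le\psi(z',\tau')$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{apx}.
\end{proof}

Suppose that the table changes by $h$ in sup-norm. Then the Bellman targets move by at most $\gamma h$ and the thresholds by at most $\rho(1+\gamma)h$. Lemma~\ref{lem:mono} lets us add the two effects, which gives the loop gain
\[
\kappa:=\gamma+\rho(1+\gamma),\qquad 1-\kappa=(1-\gamma)(1-\rho/\rho_c).
\]
The next criterion turns a gain below one into convergence. It does not require a unique equilibrium. Its proof combines the crossing argument of scalar stochastic approximation, which goes back to Blum \cite{blum}, with a comparison of the oscillations of different entries.

\begin{Lemma}\label{lem:crit}
Let $\kappa\in[0,1)$, and let $(Q_t)$ be a bounded sequence in $\mathbb R^{\mathcal X}$ with $Q_{t+1}-Q_t\to0$. Suppose that for every $x$ and every rational $\eta>0$ there are numbers $a_t\ge0$, convergent series $\sum_te_t^\pm$ and functions $F^\pm$ such that:
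\begin{enumerate}
\item[(a)] for all large $t$, \ $a_tF^-(Q_t)+e_t^-\le Q_{t+1}(x)-Q_t(x)\le a_tF^+(Q_t)+e_t^+$;
\item[(b)] $F^+(Q)\le F^-(Q')$ whenever $Q(x)-Q'(x)\ge\kappa\|Q-Q'\|+\eta$.
\end{enumerate}
Then $Q_t$ converges.
\end{Lemma}
\begin{proof}
See Appendix~\ref{apx}.
\end{proof}

\subsection{Below the Threshold}
We can now state the convergence guarantee.

\begin{Theorem}\label{thm:conv}
Consider an \emph{EBd-Q} system on any MDP, with any $N$, $\beta$, $\epsilon$ and $Q_0$. Let $0\le\rho<\rho_c$ and let Assumption~\ref{as:A} hold.
\begin{enumerate}
\item[(i)] Almost surely,
\begin{equation}\label{eq:B}
\limsup_{t\to\infty}\|Q_t-Q^*\|\le B:=\max\left\{\frac{\epsilon}{1-\gamma},\ \frac{\rho\,l^*}{1-\kappa}\right\}.
\end{equation}
\item[(ii)] If $\rho=0$, or if $\rho l^*/(1-\kappa)<\epsilon/(1-\gamma)$, then $Q_t$ converges a.s.
\item[(iii)] If Assumption~\ref{as:B} holds, then $Q_t$ converges a.s., whatever the values of $\epsilon$ and $l^*$.
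\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{apx}.
\end{proof}

The limit $Q_\infty$ is allowed to depend on $Q_0$ and on the sample path. In case (ii), the error bound $\epsilon/(1-\gamma)$ known for deterministic MDPs carries over unchanged to stochastic ones, even with history-dependent exploration.

\begin{Remark}\label{rem:norm}
Parts (i) and (ii) also hold if the learner divides by the number of samples received for $x$. Let $J_i$ count the other actors at $x$ that transmit. By conditional independence, the mean increment of $Q_t(x)$ is
\[
\alpha_t(x)\sum_{i:\,x_i(t)=x}E\big[(1+J_i)^{-1}\,\big|\,\mathcal F_t\big]\;E\big[\psi(\Delta_i(t),\tau_i(t))\,\big|\,\mathcal F_t\big].
\]
The first factors lie in $[1/N,1]$, and the same proofs apply with their sum in place of $\omega_t(x)$. We do not claim (iii) for this variant when $N>1$.
\end{Remark}

The limit satisfies a reweighted Bellman equation of the kind derived in \cite{source} from the stationarity hypothesis. Theorem~\ref{thm:conv} also gives a condition for learning the optimal policy exactly.

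\begin{Corollary}\label{cor}
Let $\rho<\rho_c$ and let Assumption~\ref{as:A} hold.
\begin{enumerate}
\item[(a)] Give each sample transmitted for $x$ at time $t$ the weight $\alpha_t(x)/\bar N_t(x)$. If $Q_t\to Q_\infty$ and these weights have infinite sum, then every limit point $\tilde P(\cdot|x)$ of the weighted empirical law of the transmitted next states satisfies
\[
Q_\infty(x)=r(x)+\gamma\sum_{s'}\tilde P(s'|x)\max_{a'}Q_\infty(s',a').
\]
\item[(b)] Let the rates be as in Assumption~\ref{as:B}. Suppose that each actor acts uniformly at random with a fixed probability, and otherwise greedily for $Q_t$ with a fixed rule for ties. If in every state the best action exceeds all others in $Q^*$ by more than $2B$, then a.s.\ $Q_t$ converges and its greedy policy is eventually optimal.
\end{enumerate}
\end{Corollary}
\begin{proof}
See Appendix~\ref{apx}.
\end{proof}

The first term in \eqref{eq:B} cannot be improved. With one state, one action and zero reward, nothing is ever transmitted if $|Q_0|<\epsilon/(1-\gamma)$. The second term is also needed.

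\begin{Proposition}\label{prop}
Let $0<\rho<\rho_c$, $\epsilon\le1/2$ and $N=1$. There are a three-state MDP with $l^*=1$, a table $Q_0$ and $\nu>0$ such that, for all $\nu$-small rates,
\[
\Pr\left[\|Q_\infty-Q^*\|\ge\frac{\rho}{4(1-\gamma)}\right]\ge\frac12.
\]
\end{Proposition}
\begin{proof}
See Appendix~\ref{apx}.
\end{proof}

For $\rho\le\rho_c/2$ the second term in \eqref{eq:B} is at most $2\rho l^*/(1-\gamma)$, so it is tight up to a factor of $8$.

\subsection{Above the Threshold}
We now show that the gain $\kappa$ can be attained, and that a gain above one can sustain an oscillation. The MDP we construct imitates a ring of relays. Such rings are classical oscillators, studied by Glass and Pasternack \cite{glass}. We prove the robust version that we need.

Put $w_1:=1/(2-\beta)$ and $w_2:=1-w_1$. These are the total weights of the odd and the even lags in the average $L_i$. For $y\in\mathbb R^{2n}$, with indices taken modulo $2n$, define
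\begin{equation}\label{eq:g}
g_j(y):=\gamma y_{j-1}-y_j+\rho\big[w_1(\gamma y_j-y_{j+n})+w_2(y_j-\gamma y_{j+n})\big].
\end{equation}
The relay system is the differential inclusion
\begin{equation}\label{eq:relay}
\dot y_j=\sigma_j-y_j+\gamma y_{j+n},\qquad |\sigma_j|\le1,\qquad \sigma_j=\sgn g_j(y)\ \text{ if }g_j(y)\ne0.
\end{equation}
Its right-hand side is upper semicontinuous, has nonempty compact convex values and grows linearly. Hence a solution on $[0,\infty)$ exists from every initial point \cite{filippov}. In the spirit of \cite{benaim}, we compare the learning process with perturbed solutions.

\begin{Definition}\label{def:path}
For a continuous path $y$, let
\[
I_j[v,v']:=y_j(v')-y_j(v)+\int_v^{v'}(y_j-\gamma y_{j+n}).
\]
We call $y$ an \emph{$\eta$-path} if the following hold for every $j$ and every interval $[v,v']$ of length at most one. First, $|I_j[v,v']|\le v'-v+\eta$. Second, if $\sigma\in\{-1,1\}$ and $\sigma g_j(y)>\eta$ throughout $[v,v']$, then $\sigma I_j[v,v']\ge v'-v-\eta$.
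\end{Definition}

The $0$-paths are exactly the solutions of \eqref{eq:relay}.

\begin{Lemma}\label{lem:relay}
Let $\rho_c<\rho<1$ and $R:=2/(1-\gamma)$. There are an even $n$, a number $\eta\in(0,1)$ and a nonempty open set $\mathcal U\subset\{\|y\|\le R\}$ such that every $\eta$-path on $[0,\infty)$ starting in $\mathcal U$ stays in $\{\|y\|\le R+\frac12\}$ and does not converge.
\end{Lemma}
\begin{proof}
See Appendix~\ref{apx}.
\end{proof}

To realise \eqref{eq:relay}, we let an actor spend most of its time alternating between two states $j$ and $j+n$. These moves set the value of $L_i$. A rare move from $j$ to $j-1$ has a TD error close to the threshold, and the decision to transmit it acts as the relay.

\begin{Theorem}\label{thm:osc}
Let $\gamma,\beta\in(0,1)$, $\epsilon\ge0$, $N\ge1$ and $\rho_c<\rho<1$. There are an irreducible aperiodic MDP with a single action and a nonempty open set of tables $Q_0$ with the following property. For every $\delta>0$ there is $\nu>0$ such that, for all $\nu$-small rates, Assumptions~\ref{as:A} and~\ref{as:B} hold and
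\[
\Pr[\,Q_t\text{ converges}\,]\le\delta.
\]
\end{Theorem}
\begin{proof}
See Appendix~\ref{apx}.
\end{proof}

\begin{Remark}
With one action there is no choice of exploration policy, and with $N=1$ there is no choice of normaliser. The conclusion of \cite[Theorem 2]{source} therefore fails however these two features are specified, and the stationarity hypothesis cannot hold in general.
\end{Remark}

\section{Discussion}
The two parts of the trigger play different roles. The tolerance $\epsilon$ affects accuracy, but on its own it never prevents convergence. The relative part $\rho L_i$ raises the loop gain from $\gamma$ to $\gamma+\rho(1+\gamma)$, and the guarantee is lost when this exceeds one. Neither a longer averaging window nor a larger number of actors moves the threshold.

The safe range is narrow for long horizons. The experiments in \cite{source} use $\gamma=0.97$ and $\rho=0.9$, whereas $\rho_c\approx0.015$. Theorem~\ref{thm:osc} says nothing about that particular environment. It shows that a guarantee for such parameters must rely on further conditions, for example on the MDP or the initial table.

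Several questions remain. We have not settled the values $\rho=\rho_c$ and $\rho=1$, nor part (iii) of Theorem~\ref{thm:conv} for the normaliser of Remark~\ref{rem:norm}. Our results are asymptotic, and it would be useful to complement them with convergence rates and bounds on the number of transmissions.

\appendix
\section{Technical Proofs}\label{apx}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Since $z\le z'$, the claim is clear if both values pass their thresholds or neither does. Suppose that only $z$ passes. If $z>0$, then $z'\ge\tau+|\tau-\tau'|\ge\tau'$, a contradiction. So $\psi(z,\tau)\le0=\psi(z',\tau')$. Suppose that only $z'$ passes. If $z'<0$, then $z\le-\tau'-|\tau-\tau'|\le-\tau$, a contradiction. So $\psi(z,\tau)=0\le\psi(z',\tau')$.
\end{proof}

\begin{Lemma}\label{lem:cross}
Let a real sequence satisfy $q_{t+1}-q_t\to0$ and $q_{t+1}-q_t\le f_t+e_t$ for large $t$, where $\sum_te_t$ converges. If $\liminf q_t<c<\limsup q_t$, then there are infinitely many $t$ with $q_t>c$ and $f_t>0$.
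\end{Lemma}
\begin{proof}
Take $c<c'<\limsup q_t$. There are arbitrarily late times $t_1\le t_2$ with $q_{t_1-1}\le c$, with $q_t>c$ on $[t_1,t_2]$, and with $q_{t_2}>c'$. As $t_1\to\infty$, we get $\sum_{t_1\le t<t_2}f_t\ge c'-c-o(1)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Let $\Omega:=\max_x(\limsup Q_t(x)-\liminf Q_t(x))$, and let $x$ attain the maximum. Suppose that $\Omega>0$, and choose a rational $\eta>0$ with $\Omega-\eta\ge\kappa(\Omega+\eta)+\eta$. All sufficiently late $t,t'$ satisfy $\|Q_t-Q_{t'}\|\le\Omega+\eta$.

Using (a), apply Lemma~\ref{lem:cross} to $Q_t(x)$ and to $-Q_t(x)$, each time at the level $\eta/2$ below the upper limit. This gives arbitrarily late $t,t'$ with
\[
F^+(Q_t)>0>F^-(Q_{t'}),\qquad Q_t(x)-Q_{t'}(x)\ge\Omega-\eta\ge\kappa\|Q_t-Q_{t'}\|+\eta.
\]
This contradicts (b).
\end{proof}

The next lemma uses the standard Poisson equation method \cite{bmp}. We include the proof because the joint chain need not be irreducible and the policies may change.

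\begin{Lemma}\label{lem:avg}
Let Assumption~\ref{as:B} hold, and fix $x$ and $K$. For $t\ge K$, let $W_t:=(u_i(t-k))_{1\le i\le N,\,0\le k\le K}$. There is a random probability vector $\mu$ such that, for every function $G(Q,w)$ that is Lipschitz in $Q$ on bounded sets,
\[
\sum_t\alpha_t(x)\Big(G(Q_t,W_t)-\sum_w\mu(w)G(Q_t,w)\Big)\quad\text{converges a.s.}
\]
\end{Lemma}
\begin{proof}
Condition on the history just before the actions of time $t+1$ are drawn. Then $W_{t+1}$ has law $M_t(W_t,\cdot)$, where the stochastic matrix $M_t$ is determined by the policies in force. It ranges over a finite set and is eventually equal to some random $M$.

Let $\Pi_t$ be the Ces\`aro limit of the powers of $M_t$. The inverse $Z_t:=(I-M_t+\Pi_t)^{-1}$ exists and satisfies $(I-M_t)Z_t=I-\Pi_t$ \cite[Appendix A]{puterman}. The vectors $h_t:=Z_tG(Q_t,\cdot)$ are uniformly bounded, and
\begin{equation}\label{eq:poisson}
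\begin{aligned}
G(Q_t,W_t)-\sum_w\Pi_t(W_t,w)G(Q_t,w)={}&\big[h_t(W_{t+1})-(M_th_t)(W_t)\big]\\
&+\big[h_t(W_t)-h_t(W_{t+1})\big].
\end{aligned}
\end{equation}
Multiply by $\alpha_t(x)$ and sum over $t$. The first bracket is a bounded martingale difference, so its series converges a.s. The second gives a convergent telescoping series plus the terms
\[
\big(\alpha_{t+1}(x)h_{t+1}-\alpha_t(x)h_t\big)(W_{t+1}).
\]
Once $M_t$ is constant, \eqref{eq:D} bounds these by a constant times $\alpha_t(x)-\alpha_{t+1}(x)+\alpha_t(x)\max_{x'}\alpha_t(x')$, which is summable.

By the conditional Borel--Cantelli lemma, the set of values that $W_t$ takes infinitely often is a.s.\ closed under $M$. It is also communicating, because only transitions of positive probability occur. Hence $\Pi_t(W_t,\cdot)$ eventually equals the stationary law $\mu$ of this class.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
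Fix $x$ and write $Q_{t+1}(x)-Q_t(x)=f_t+e_t$, where $f_t$ is the conditional mean given $\mathcal F_t$. By \eqref{eq:D} and Assumption~\ref{as:A}, the increments tend to zero and their conditional variances are summable. Thus $\sum_te_t$ converges a.s. We argue on a sample path where these facts hold for all $x$.

\emph{Part (i).} Let $\mathcal E:=\limsup\|Q_t-Q^*\|<\infty$. By \eqref{eq:lip}, $\limsup|\Delta_i(t)|\le l^*+(1+\gamma)\mathcal E$. The same bound holds for the average $L_i(t)$, so
\[
\limsup_t\tau_i(t)\le\bar\tau:=\max\{\epsilon,\ \rho l^*+\rho(1+\gamma)\mathcal E\}.
\]
Let $q_t:=Q_t(x)-Q^*(x)$. We have $|\psi(z,\tau)-z|\le\tau$, and the TD error at $Q^*$ has mean zero. Together with \eqref{eq:lip}, this gives
\[
f_t\le\alpha_t(x)\omega_t(x)\big(\gamma\|Q_t-Q^*\|-q_t+\max_i\tau_i(t)\big).
\]
Take any $c>\gamma\mathcal E+\bar\tau$. There is $\eta>0$ such that, for large $t$, $q_t>c$ implies $f_t\le-\eta\,\alpha_t(x)\omega_t(x)$. If $q_t>c$ held for all large $t$, Assumption~\ref{as:A} would force $q_t\to-\infty$. Therefore $\liminf q_t\le\gamma\mathcal E+\bar\tau$. Lemma~\ref{lem:cross} then rules out $\limsup q_t>c$.

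The same argument applies to $-q_t$ and to every $x$. Hence $(1-\gamma)\mathcal E\le\bar\tau$. According to which term defines $\bar\tau$, either $(1-\gamma)\mathcal E\le\epsilon$ or $(1-\kappa)\mathcal E\le\rho l^*$. This proves \eqref{eq:B}.

\emph{Part (ii).} We first show that $\tau_i(t)=\epsilon$ for all large $t$. This is immediate if $\rho=0$. Otherwise $B=\epsilon/(1-\gamma)$ and $\rho l^*<(1-\kappa)B$, so by (i),
\[
\limsup_t\rho L_i(t)\le\rho l^*+\rho(1+\gamma)B<(1-\gamma)B=\epsilon.
\]
For large $t$ we therefore have $f_t=\alpha_t(x)\omega_t(x)F(Q_t)$, where
\[
F(Q):=\sum_{s'}P(s'|x)\,\psi\big(\Delta(Q,(x,s')),\epsilon\big).
\]
If $Q(x)-Q'(x)\ge\gamma\|Q-Q'\|$, then \eqref{eq:lip} and Lemma~\ref{lem:mono} give $F(Q)\le F(Q')$. Since $\gamma\le\kappa$, Lemma~\ref{lem:crit} applies with $F^\pm=F$.

\emph{Part (iii).} Fix $x$ and a rational $\eta>0$. Put $\eta':=\eta/4$ and choose $K$ with $(1-\beta)^KD\le\eta'/2$. For a value $w=(u_i^k)$ of the window $W_t$ in Lemma~\ref{lem:avg}, where $k$ is the lag, define
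\[
\hat\tau_i(Q,w):=\max\Big\{\epsilon,\ \rho\sum_{k=1}^K\beta(1-\beta)^{k-1}|\Delta(Q,u_i^k)|\Big\}.
\]
This function is $\rho(1+\gamma)$-Lipschitz in $Q$. Since $L_i(t)=\sum_{k=1}^t\beta(1-\beta)^{k-1}|\Delta_i(t-k)|$ and $Q_t-Q_{t-k}\to0$ for each $k$,
\begin{equation}\label{eq:approx}
|\tau_i(t)-\hat\tau_i(Q_t,W_t)|\le\eta'\quad\text{for all large }t.
\end{equation}

To deal with the jumps of $\psi$, set
\[
\phi^\pm(z,\tau):=\frac1{\eta'}\int_{\eta'}^{2\eta'}\psi(z\pm v,\tau)\,dv.
\]
A primitive of $\psi(\cdot,\tau)$ is $\frac12\max\{z^2,\tau^2\}$, so $\phi^\pm$ is Lipschitz in $(z,\tau)$ on bounded sets. The window $w$ determines the set $\mathcal N(w)$ of actors currently at $x$ and the normaliser $\bar N(w)$. Define
\[
G^\pm(Q,w):=\frac1{\bar N(w)}\sum_{i\in\mathcal N(w)}\phi^\pm\big(\Delta(Q,u_i^0),\hat\tau_i(Q,w)\big),
\]
with the value zero if $\mathcal N(w)$ is empty. By \eqref{eq:approx} and Lemma~\ref{lem:mono}, for large $t$,
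\[
\alpha_t(x)G^-(Q_t,W_t)\le Q_{t+1}(x)-Q_t(x)\le\alpha_t(x)G^+(Q_t,W_t).
\]
Lemma~\ref{lem:avg} now gives condition (a) of Lemma~\ref{lem:crit}, with $a_t=\alpha_t(x)$ and $F^\pm:=\sum_w\mu(w)G^\pm(\cdot,w)$.

For condition (b), let $Q(x)-Q'(x)\ge\kappa\|Q-Q'\|+4\eta'$. For $i\in\mathcal N(w)$ and $v,v'\in[\eta',2\eta']$, inequality \eqref{eq:lip} gives
\[
\big(\Delta(Q',u_i^0)-v'\big)-\big(\Delta(Q,u_i^0)+v\big)\ge(\kappa-\gamma)\|Q-Q'\|\ge|\hat\tau_i(Q,w)-\hat\tau_i(Q',w)|.
\]
By Lemma~\ref{lem:mono}, $G^+(Q,w)\le G^-(Q',w)$ for every $w$, and so $F^+(Q)\le F^-(Q')$. There are countably many pairs $(x,\eta)$, so Lemma~\ref{lem:crit} applies a.s.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) The bounded quantity $Q_T(x)-Q_0(x)$ is the weighted sum of the TD errors transmitted for $x$ before time $T$. Divide by the total weight, which tends to infinity, and use $\Delta(Q_t,u)\to\Delta(Q_\infty,u)$. This gives $\sum_{s'}\tilde P(s'|x)\Delta(Q_\infty,(x,s'))=0$.

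(b) By Theorem~\ref{thm:conv}(i), the greedy action of $Q_t$ is eventually the optimal one in every state. The policies belong to a finite set and are eventually constant, so Theorem~\ref{thm:conv}(iii) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Take one action and states $o,+,-$. State $o$ has reward $0$ and moves to $+$ or $-$ with equal probability. State $\pm$ has reward $\pm1/\gamma$ and moves to $o$. Then $Q^*=(0,1/\gamma,-1/\gamma)$ and $l^*=1$. Assumption~\ref{as:B} holds, and Assumption~\ref{as:A} follows from Lemma~\ref{lem:avg} and irreducibility. So $Q_\infty$ exists a.s.

Since $(2-\beta)(1+\gamma)<4$, we can choose $b$ with
\[
\frac{\rho}{4(1-\gamma)}<b<\frac{\rho}{(2-\beta)(1-\gamma^2)}.
\]
Let $Q_0:=Q^*+(\gamma b,b,b)$. Its TD errors are $\pm1$ at $o$ and $-(1-\gamma^2)b$ at the other states. Choose $\eta\in(0,\frac14]$ small and $K$ even and large, so that $b-\eta\ge\rho/(4(1-\gamma))$ and
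\[
\rho(1+2\eta)\le1-2\eta,\qquad (1-\gamma^2)b+2\eta<\rho(1-2\eta)\frac{1-(1-\beta)^K}{2-\beta}.
\]

Suppose that $\|Q_k-Q_0\|\le\eta$ for all $k\le t$. Up to time $t$, all TD errors have size at most $1+2\eta$, and those at $o$ have size at least $1-2\eta$. By the first inequality and $\epsilon\le1/2$, every sample at $o$ is transmitted. At the states $\pm$, all odd lags are visits to $o$. By the second inequality, no sample is transmitted there from time $K$ on. Hence $|Q_k(\pm)-Q_0(\pm)|\le KD\nu$ for $k\le t+1$.

For $k\le t$, the deviation $z_k:=Q_k(o)-Q_0(o)$ satisfies
\[
z_{k+1}=(1-a_k)z_k+a_k(\xi_k+\zeta_k).
\]
Here $a_k=\alpha_k\omega_k(o)$, $\xi_k$ is a fair sign at each visit to $o$, and $|\zeta_k|\le KD\nu$. With $m_k:=\sum_{l<k}a_l\xi_l$, this reads
\[
z_{k+1}-m_{k+1}=(1-a_k)(z_k-m_k)+a_k(\zeta_k-m_k).
\]
Therefore $|z_{t+1}|\le KD\nu+2\sup_k|m_k|$. For small $\nu$, Doob's inequality makes this bound at most $\eta$ with probability at least $1/2$. On that event, induction gives $\|Q_t-Q_0\|\le\eta$ for all $t$, and so $Q_\infty(+)-Q^*(+)\ge b-\eta$.
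\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relay}]
Let $\lambda:=\rho(1+\gamma)-1$. The condition $\rho_c<\rho<1$ is equivalent to $d:=\gamma-|\lambda|>0$. Set
\[
c:=\frac d8,\qquad c':=\frac{dc}6,\qquad c'':=\frac{dc'}{24},\qquad T:=\frac{4R+1}d.
\]
Choose an even $n$ with $(n-1)c''\ge c$, and let $c_j:=\min\{c,(n+1-j)c''\}$ for $1\le j\le n$. Then $c_1=c_2=c$, $c_n=c''$ and $c_{j-1}-c_j\le c''$. Write $m_j:=y_j+y_{j+n}$, and define the compact sets
\[
\mathcal U_k(\zeta):=\{y:\ \|y\|\le R,\ \|m\|\le\zeta,\ g_{k+j}(y)\ge c_j\text{ for }1\le j\le n\}.
\]
We show that perturbed solutions pass from each $\mathcal U_k(\zeta)$ to the next. All differential inequalities below hold almost everywhere.

\emph{Step 1: two bounds for exact solutions.} From \eqref{eq:relay}, $\frac{d}{dv}\|y\|\le1-(1-\gamma)\|y\|$. So $\|y(0)\|\le R$ implies $\|y(v)\|<R$ for $v>0$. Next, \eqref{eq:g} gives
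\begin{equation}\label{eq:sym}
g_j+g_{j+n}=\gamma m_{j-1}-b\,m_j,\qquad b:=1+\rho(1-\gamma)(w_1-w_2)\in[1,2].
\end{equation}
If $m_j=\|m\|>0$, then $g_j+g_{j+n}<0$. One of $\sigma_j,\sigma_{j+n}$ is then $-1$, and
\[
\dot m_j=\sigma_j+\sigma_{j+n}-(1-\gamma)m_j\le-(1-\gamma)m_j.
\]
The case $m_j=-\|m\|$ is symmetric. Hence
\begin{equation}\label{eq:decay}
\|m(v)\|\le e^{-(1-\gamma)v}\|m(0)\|.
\end{equation}

\emph{Step 2: one relay switches.} Consider an exact solution starting in $\mathcal U_0(0)$. By \eqref{eq:decay}, $y_{j+n}=-y_j$ at all times. Thus $g_{j+n}=-g_j$ and
\[
g_j=\gamma y_{j-1}+\lambda y_j,\qquad |g_j|\le2R,\qquad \dot g_j=\gamma\sigma_{j-1}+\lambda\sigma_j-(1+\gamma)g_j.
\]
It follows that
\begin{align}
\dot g_j&\ge d/2&&\text{if }g_{j-1}>0\text{ and }g_j\le d/4,\label{eq:up}\\
\dot g_j&\le-d/2&&\text{if }g_{j-1}<0\text{ and }g_j\ge-d/4,\label{eq:down}\\
\dot g_j&\ge-3&&\text{if }g_j\le d/4.\label{eq:speed}
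\end{align}
Let $v_1$ and $v_2$ be the first times at which $g_1$ equals $0$ and $-2c''$, respectively. Since $g_1(0)\ge c$, \eqref{eq:speed} gives $v_1\ge c/3$. Up to time $v_2$, and as long as $g_2,\dots,g_n$ stay positive, the following hold.
\begin{itemize}
\item We have $g_0=-g_n<0$. By \eqref{eq:down}, $g_1$ decreases at speed at least $d/2$. So the total elapsed time is at most $T$, and the time elapsed after $v_1$ is at most $4c''/d$.
\item By \eqref{eq:up}, $g_j(v)\ge\min\{d/4,\ c_j+dv/2\}$ for $3\le j\le n$. The same holds for $j=2$ up to time $v_1$, so $g_2(v_1)\ge c+c'$.
\item After $v_1$, \eqref{eq:speed} gives $g_2\ge c+c'-12c''/d=c+c'/2$.
\end{itemize}
These bounds keep $g_2,\dots,g_n$ away from zero, so they remain valid until $v_2$, and $v_2\in[c/3,T]$. At that time $g_2>c_1$, $g_j\ge c_j+c'>c_{j-1}$ for $3\le j\le n$, and $g_{n+1}=2c''>c_n$. With Step 1, we have shown that
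\begin{equation}\label{eq:next}
\|y(v)\|<R\quad\text{and}\quad g_{1+j}(y(v))>c_j\ \ (1\le j\le n)\qquad\text{for some }v\in[c/3,T].
\end{equation}

\emph{Step 3: perturbations.} Consider $\eta_k$-paths with $\eta_k\to0$ and bounded initial points. By Gr\"onwall's inequality they are uniformly bounded on $[0,T]$. They therefore satisfy $\|y(v')-y(v)\|\le C|v'-v|+\eta_k$ there for $|v'-v|\le1$, with a common $C$. By the Arzel\`a--Ascoli theorem a subsequence converges uniformly. The inequalities of Definition~\ref{def:path} pass to the limit, which is thus an exact solution.

We use this twice. First, there is $\zeta\in(0,c/2)$ such that every $\zeta$-path from $\mathcal U_0(\zeta)$ satisfies \eqref{eq:next} and has $\|y\|\le R+\frac12$ on $[0,T]$. Otherwise, a limit of counterexamples as $\zeta\to0$ would contradict Steps 1 and 2. Second, with $\zeta$ fixed, there is $\eta\in(0,\zeta]$ such that every $\eta$-path from $\mathcal U_0(\zeta)$ has $\|m\|\le\zeta$ on $[c/3,T]$. Otherwise, a limit as $\eta\to0$ would contradict \eqref{eq:decay}.

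Every $\eta$-path from $\mathcal U_0(\zeta)$ therefore lies in $\mathcal U_1(\zeta)$ at some time in $[c/3,T]$. Definition~\ref{def:path} is invariant under shifts of time and of the index $j$. So the path visits $\mathcal U_1(\zeta),\mathcal U_2(\zeta),\dots$ at times tending to infinity, and $\|y\|\le R+\frac12$ throughout. These sets are closed and periodic in $k$, so a limit of the path would lie in all of them. It would satisfy $g_1+g_{n+1}\ge2c$, whereas \eqref{eq:sym} gives $g_1+g_{n+1}\le3\zeta<2c$. Hence there is no limit.

\emph{Step 4: the open set.} Let $\mathcal U$ be the interior of $\mathcal U_0(\zeta)$. The linear map $g$ sends the subspace $\{m=0\}$ to itself and satisfies $\|g(y)\|\ge d\|y\|$ there. So this subspace contains a point with $g_1=\dots=g_n=d/4$ and $\|y\|\le1/4$. That point lies in $\mathcal U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
Take $n,\eta,R,\mathcal U$ from Lemma~\ref{lem:relay}, and let $Y:=R+1$. For $p\in(0,\frac13)$ set
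\[
K:=\lceil p^{-1/2}\rceil,\qquad\Lambda:=\frac2{p\rho},\qquad H:=\frac{(1-2p)\Lambda+1}p\ge\Lambda.
\]
As $p\to0$, we have $\Lambda\to\infty$, $Kp\to0$ and $(1-\beta)^KH\to0$. Fix $p$ so small that
\begin{gather}
\epsilon\le\rho\Lambda-2Y,\qquad\rho(\Lambda+2Y+1)\le\Lambda-2Y,\label{eq:p1}\\
(1-\beta)^K(H+2Y)\le\eta/2,\qquad8pY+4NKp\le\eta/2.\label{eq:p2}
\end{gather}

\emph{Step 1: the MDP.} There are \emph{ring states} $j\in\{1,\dots,2n\}$, read modulo $2n$, and \emph{corridor states} $(j,k)$ with $1\le k\le K$. From $j$ the actor makes one of three moves:
\begin{itemize}
\item a \emph{switch} to $j+n$, with probability $1-2p$;
\item a \emph{shift} to $j-1$, with probability $p$;
\item an \emph{exit} to $(j,1)$, with probability $p$.
\end{itemize}
The corridor $(j,1)\to\dots\to(j,K)\to j$ is deterministic. The chain is irreducible. It is aperiodic because it has cycles of lengths $2$ and $n+1$. By symmetry, all ring states have the same stationary probability $\mu_0$. Assumption~\ref{as:B} holds for $\nu$-small rates, and Assumption~\ref{as:A} then follows from Lemma~\ref{lem:avg} and irreducibility.

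We define the rewards through a reference table $\bar Q$. Let $\chi_j:=1$ for $1\le j\le n$ and $\chi_j:=-1$ for $n<j\le2n$, and set
\[
\bar Q(j):=\chi_j\frac{(1-\rho)\Lambda}{\gamma}\,\mathbf 1\{j\text{ odd}\},\qquad r(j):=(1+\gamma)\bar Q(j)-\chi_j\Lambda.
\]
Since $n$ is even, $\bar Q(j+n)=-\bar Q(j)$ and $\gamma(\bar Q(j-1)+\bar Q(j))=\chi_j(1-\rho)\Lambda$. Put $\bar Q(j,1):=\chi_j(H+\Lambda)/\gamma-\bar Q(j)$. The TD errors of $\bar Q$ at $j$ are then
\begin{equation}\label{eq:ref}
-\chi_j\Lambda\ \text{ for a switch},\qquad-\chi_j\rho\Lambda\ \text{ for a shift},\qquad\chi_jH\ \text{ for an exit}.
\end{equation}
Set $\bar Q(j,k):=0$ for $k>1$, and choose the corridor rewards so that the TD errors of $\bar Q$ vanish on the corridors.

Let $y^t\in\mathbb R^{2n}$ be the restriction of $Q_t-\bar Q$ to the ring. Take any $Q_0$ with $y^0\in\mathcal U$ and with $|Q_0-\bar Q|<Y$ on the corridors. These tables form a bounded open set, so a single $D$ serves in \eqref{eq:D}. We require $2KD\nu\le\eta/2$.

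Let $t^*$ be the first time at which $\|y^t\|>Y$. A corridor update replaces the deviation from $\bar Q$ by a convex combination of itself and $\gamma$ times the deviation at the next state. So, before $t^*$, all deviations are at most $Y$ and all TD errors are within $2Y$ of those of $\bar Q$.

\emph{Step 2: the mean update.} Consider actor $i$ at ring state $j$ at a time $t<t^*$, and write $y=y^t$. Any exit it has made lies at lag at least $K+1$. Hence
\[
L_i(t)\le\Lambda+2Y+(1-\beta)^KH\le\Lambda+2Y+1.
\]
By \eqref{eq:p1}, a switch or an exit would be transmitted. A shift would be transmitted if and only if
\begin{equation}\label{eq:gate}
\rho\Lambda-\chi_j(\gamma y_{j-1}-y_j)\ge\rho L_i(t).
\end{equation}
Let $\theta$ be the indicator of \eqref{eq:gate}, which is $\mathcal F_t$-measurable. Using \eqref{eq:ref}, $pH-(1-2p)\Lambda=1$ and $p\rho\Lambda=2$, we get
\begin{equation}\label{eq:mean}
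\Big|E\big[\psi(\Delta_i(t),\tau_i(t))\,\big|\,\mathcal F_t\big]-\big(\chi_j(1-2\theta)-y_j+\gamma y_{j+n}\big)\Big|\le8pY.
\end{equation}

Call the actor \emph{regular} if $t\ge K$ and its last $K$ moves were switches. Evaluated at $Q_t$, the absolute TD errors of those moves are $\Lambda+\chi_j(\gamma y_j-y_{j+n})$ at odd lags and $\Lambda+\chi_j(y_j-\gamma y_{j+n})$ at even lags. The table has moved by at most $KD\nu$ over those steps. So, for a regular actor,
\begin{multline*}
\Big|L_i(t)-\Lambda-\chi_j\big[w_1(\gamma y_j-y_{j+n})+w_2(y_j-\gamma y_{j+n})\big]\Big|\\
\le(1-\beta)^K(H+2Y)+2KD\nu\le\eta.
\end{multline*}
Substitute this into \eqref{eq:gate} and recall \eqref{eq:g}. We find $\theta=0$ if $\chi_jg_j(y)>\eta$, and $\theta=1$ if $\chi_jg_j(y)<-\eta$. In both cases $\chi_j(1-2\theta)=\sgn g_j(y)$.

Write $\omega_t=\omega_t(j)$, and let $\iota_t$ indicate that some actor at $j$ is not regular. Averaging \eqref{eq:mean} over the actors at $j$ gives, for $t<t^*$,
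\begin{equation}\label{eq:rec}
y_j^{t+1}-y_j^t=\alpha_t\omega_t\big(\sigma_t-y_j^t+\gamma y_{j+n}^t+e_t\big)+\xi_t.
\end{equation}
Here $|e_t|\le8pY$ and $|\sigma_t|\le1$, and $\sigma_t=\sgn g_j(y^t)$ whenever $\iota_t=0$ and $|g_j(y^t)|>\eta$. The term $\xi_t$ is the martingale part of the increment. It is defined for all $t$ and satisfies $|\xi_t|\le2D\alpha_t$.

\emph{Step 3: averaging.} The actors follow independent copies of an irreducible aperiodic chain. Their joint paths over the last $K$ moves therefore form an irreducible finite chain. For $t\ge K$, both $\omega_t$ and $\iota_t$ are functions of this chain. The stationary mean $\bar\omega$ of $\omega_t$ does not depend on $j$, and $\bar\omega\ge\mu_0$. In stationarity, a given actor is at $j$ and regular with probability $\mu_0(1-2p)^K$. So the stationary mean of $\iota_t$ satisfies $\bar\iota\le2NKp\,\bar\omega$.

Consider, for every $j$, the partial sums of the three series
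\[
\sum_t\xi_t,\qquad\sum_t\alpha_t(\omega_t-\bar\omega),\qquad\sum_t\alpha_t(\iota_t-\bar\iota).
\]
The supremum of their absolute values has expectation $O(\nu)$. For the first series this is Doob's inequality. For the other two, use the decomposition \eqref{eq:poisson}, where $h_t$ is now independent of $t$. Doob's inequality bounds the martingale part, while the remaining part and the first $K$ terms are $O(\alpha_0)$, and $\alpha_0\le\nu$.

By Markov's inequality, with probability at least $1-\delta$ all these partial sums are $O(\nu)$. From here on we work on this event. Implied constants depend on $\delta$ and on the parameters already fixed, but not on the rates.

\emph{Step 4: the iterates form an $\eta$-path.} Place $y^t$ at time $v_t:=\bar\omega\sum_{k<t}\alpha_k$ and interpolate linearly. Take $t_1<t_2\le t^*$ with $\ell:=v_{t_2}-v_{t_1}\le1$, and let all sums range over $t_1\le t<t_2$. By Step 3,
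\[
\sum\alpha_t\omega_t=\ell+O(\nu),\qquad\sum\alpha_t\iota_t\le2NKp+O(\nu).
\]
On this interval $y$ is bounded and has total variation at most $D/\bar\omega$. Summation by parts gives
\[
\sum\alpha_t\omega_t(y_j^t-\gamma y_{j+n}^t)=\int_{v_{t_1}}^{v_{t_2}}(y_j-\gamma y_{j+n})+O(\nu).
\]
Summing \eqref{eq:rec}, we obtain
\[
\Big|I_j[v_{t_1},v_{t_2}]-\sum\alpha_t\omega_t\sigma_t\Big|\le8pY+O(\nu).
\]
In particular, $|I_j[v_{t_1},v_{t_2}]|\le\ell+8pY+O(\nu)$. If $\sigma g_j(y)>\eta$ throughout the interval for some $\sigma\in\{-1,1\}$, then $\sigma\omega_t\sigma_t\ge\omega_t-2\iota_t$, and so
\[
\sigma I_j[v_{t_1},v_{t_2}]\ge\ell-4NKp-8pY-O(\nu).
\]
Endpoints between grid times add another $O(\nu)$. By \eqref{eq:p2}, for small enough $\nu$ the interpolation is an $\eta$-path up to time $v_{t^*}$.

Suppose that $t^*<\infty$. Continue the path from time $v_{t^*}$ by an exact solution of \eqref{eq:relay}. Since $I_j$ is additive over adjacent intervals, the result is an $\eta$-path on $[0,\infty)$ starting in $\mathcal U$. Lemma~\ref{lem:relay} gives $\|y^{t^*}\|\le R+\frac12<Y$, a contradiction.

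Thus $t^*=\infty$. Since $\sum_t\alpha_t=\infty$, the interpolation is itself an $\eta$-path on $[0,\infty)$. By Lemma~\ref{lem:relay} it does not converge, and neither does $Q_t$.
\end{proof}

\end{document}
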